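# On the exact limits of spike estimation for large volatility matrices with arbitrary co-volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on the spikes of a large integrated covariance matrix (ICV) has relied on the assumption that all volatilities are driven by one scalar function. We ask how small a spike can be estimated, and how accurately, when nothing is known about the way the co-volatility moves. For every bounded co-volatility path, both answers are read from one explicit $m\times m$ matrix $R(\alpha)$, where $m$ is the number of returns. A spike $\alpha$ can be estimated consistently if $\|R(\alpha)\|<1$, and cannot if $\|R(\alpha)\|>1$. In the first case we also find the exact local minimax variance, a quadratic form in $(I-R(\alpha))^{-1}$. A single estimator, defined by a convex program over correlation matrices, attains both the threshold and the variance without knowing the path. The results apply to noise-free increments and to pre-averaged returns of noisy prices.

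## 1 Introduction

The largest eigenvalues of a covariance matrix of asset returns measure the main risks in a market, and intraday prices make it possible to estimate them day by day. Let the log-prices of $p$ stocks satisfy
$$d\mathbf X_t=\mu_t\,dt+\Theta_t\,d\mathbf W_t,\qquad \mathrm{ICV}=\int_0^1\Theta_t\Theta_t^T\,dt .$$
We observe $\mathbf Y_l=\mathbf X_{l/n}+\varepsilon_l$, where $\varepsilon_l$ is microstructure noise. Pre-averaging (Christensen, Kinnebrock and Podolskij, 2010) reduces the noise. With $n=2km$, its non-overlapping version gives the returns
$$z_i=\Big(\frac{6}{2k^2+1}\Big)^{1/2}\sum_{l=0}^{k-1}\big(\mathbf Y_{(2i-1)k+l}-\mathbf Y_{(2i-2)k+l}\big),\qquad i=1,\dots,m .$$
Without noise, we take $m=n$ and let the $z_i$ be the increments. The dimension $p$ may be of the same order as $m$.

Spectral inference in this regime has been developed for Class $\mathcal C$, in which $\Theta_t=\gamma_t\Lambda$ with $\gamma_t$ scalar. Zheng and Li (2011) and Xia and Zheng (2018) remove $\gamma_t$ by self-normalization, which leads to
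$$\mathcal B_m=\frac{\sum_i|z_i|^2}{m}\sum_i\frac{z_iz_i^T}{|z_i|^2}.$$
Shen, Yao and Li (2017) estimate a spike $\alpha$ of the ICV from an outlier of $\mathcal B_m$. Their condition is $\psi'(\alpha)>0$, where $\psi$ maps spikes to outliers. They regard a general $\Theta_t$ as unidentifiable, suggest an extension with one volatility function per sector, and leave asymptotic normality open. Outside Class $\mathcal C$, Mei, Wang and Yao (2021) find the limiting sample spectrum for simultaneously diagonalizable covariances. Koike (2023) gives spectral norm bounds, which are of order one when $p\asymp m$.

For identically distributed observations, the spiked model of Johnstone (2001) is well understood. Outliers are located by Baik and Silverstein (2006) and Bai and Yao (2012), and Bai and Ding (2012) give an asymptotically normal estimator of the spikes. For a flat bulk, Onatski, Moreira and Hallin (2013) prove contiguity below the threshold, and Dharmawansa, Johnstone and Onatski (2014) prove local asymptotic normality of the spectrum above it. Dobriban (2017) studies subcritical detection over a general bulk by linear spectral statistics.

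Under unknown heteroscedasticity, the closest work is Bao, Cheong, Li and Qiu (2026). They estimate the strength of an additive low-rank signal consistently, for noise with independent entries and delocalized signal directions. The entries of a return vector are correlated, and their correlations change over the day, so that method does not cover our problem.

This leaves a basic question. *At a given co-volatility path, which spikes of the ICV can be estimated without Class $\mathcal C$, and with what precision?* Our main contributions are the exact threshold (Theorem 1), a central limit theorem valid down to it (Theorem 2), and the optimality of the limiting variance (Theorem 3). The spot covariances need not commute and the bulk is arbitrary. To our knowledge, Theorem 3 is new for a general bulk even under constant volatility.

Section 2 states the results. Section 3 compares them with the Class $\mathcal C$ theory, and Section 4 concludes. The proofs are in the appendices.

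## 2 A spiked model for the ICV without Class $\mathcal C$

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. The diagonal matrix with diagonal $d$ is $D_d$, the diagonal of a matrix $M$ is $\operatorname{dg}M$, and $\mathbf 1$ is the vector of ones. The positive constants $c,C$ do not depend on $m$.

### 2.1 Assumptions and the threshold

Let $\Omega_i$ be the average of $\Theta_t\Theta_t^T$ over $((i-1)/m,i/m]$, weighted by the squared pre-averaging weights. The weights are uniform in the noise-free case. Let $N\ge0$ be the contribution of the noise, and put
$$\Omega=\frac1m\sum_i\Omega_i,\qquad \Sigma_i=\Omega_i+N .$$

- **A1.** $\Theta$ is independent of $\mathbf W$ and of the noise, and we condition on it. Moreover, $p\le Cm$, $\sup_t\|\Theta_t\|\le C$ and $\|N\|\le C$.
- **A2.** The matrix $Z=(z_1,\dots,z_m)$ equals $X+E$, where $X$ has independent columns $x_i\sim\mathcal N(0,\Sigma_i/m)$ and $E$ is independent of $X$. An estimate $\hat N\ge0$ is available. With probability tending to one,
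$$\|E\|^2+\|\hat N-N\|+\|\Omega-\mathrm{ICV}\|\le\eta,$$
where $m^{-1}\le\eta\le m^{-\kappa}$ for a fixed $\kappa>0$.

Without drift and noise, $E=N=0$ and $\Omega=\mathrm{ICV}$, with no regularity in time. For pre-averaged returns, $\|\Omega-\mathrm{ICV}\|$ is at most $1/m$ times the total variation of $\Theta_t\Theta_t^T$.

For i.i.d. Gaussian noise with covariance $\Sigma_e$, we have $N=6n\Sigma_e/(2k^2+1)$, so $p\asymp k\asymp\sqrt n$ is allowed. For $k\gtrsim n^{2/3}$, i.i.d. sub-Gaussian noise vectors can instead be put into $E$, with $\|E\|^2=O_P(1/m)$. An independent drift adds at most $m^{-1/2}\sup_t|\mu_t|$ to $\|E\|$, so a coordinatewise bound on the drift is not enough.

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $\Omega$, with unit eigenvectors $u_j$. They are within $\eta$ of those of the ICV. Fix $r\ge1$, regard the first $r$ eigenvalues as spikes, and put $b=\alpha_{r+1}$. For $\alpha>b$, define
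$$G(\alpha)=\sum_{j>r}\frac{u_ju_j^T}{\alpha-\alpha_j},\qquad R_{il}(\alpha)=\frac{\operatorname{tr}\{G(\alpha)\Sigma_iG(\alpha)\Sigma_l\}}{m^2},\qquad \rho(\alpha)=\|R(\alpha)\| .$$
The threshold of the path is
$$\alpha_*=\inf\{\alpha>b:\rho(\alpha)<1\}.$$
It is bounded by A1. Expanding the trace in the basis $(u_j)$ writes $R(\alpha)$ as a sum of fixed positive semidefinite matrices with coefficients $(\alpha-\alpha_j)^{-1}(\alpha-\alpha_{j'})^{-1}$. Hence
$$\alpha^2\rho(\alpha)\ \text{is nonincreasing},\qquad(\alpha-b)^2\rho(\alpha)\ \text{is nondecreasing}.\tag{1}$$

### 2.2 The estimator

For $\alpha>0$, let $K(\alpha)=Z^T(\alpha I+\hat N)^{-1}Z$. With $L=\log m$, solve
$$\hat\Gamma(\alpha)=\arg\max\big\{\log\det\Gamma+\operatorname{tr}(K(\alpha)\Gamma):\ \operatorname{dg}\Gamma=\mathbf 1,\ 0<\Gamma\le LI\big\}.\tag{2}$$
Put $\phi(x)=1/\max(x,1/L)$. By Lemma 1 below, there is a unique vector of multipliers $\hat d(\alpha)$ such that $\hat\Gamma(\alpha)=\phi(H(\alpha))$, where $H(\alpha)=D_{\hat d(\alpha)}-K(\alpha)$. Define
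$$\hat\alpha_j=\sup\{\alpha>0: H(\alpha)\text{ has at least } j\text{ nonpositive eigenvalues}\},$$
with $\sup\emptyset=0$. The estimator does not involve $r$.

To motivate it, replace the $m$ diagonal constraints by $\operatorname{tr}\Gamma=m$. The multiplier is then a scalar, and up to finitely many terms one obtains the estimating equation of Bai and Ding (2012). Program (2) gives each return its own correction.

Diagonal constraints of this kind occur in the adaptive TAP method (Opper and Winther, 2001) and in log-determinant relaxations (Wainwright and Jordan, 2006). Counting negative eigenvalues follows the Bethe Hessian method (Saade, Krzakala and Zdeborová, 2014). Landa and Kluger (2023) use the diagonal of a resolvent to equalize noise variances.

### 2.3 Main theorems

For vectors $v_1,\dots,v_j$, the *perturbed path* has spot covariance
$$\Theta_t\Theta_t^T+\sum_{l=1}^j\Sigma_iv_lv_l^T\Sigma_i,\qquad t\in((i-1)/m,i/m].\tag{3}$$
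It has $j$ additional factors. It satisfies A1 if the $v_l$ are bounded, and it is constant in time if the original path is.

**Theorem 1.** *Assume A1–A2 and fix $\epsilon>0$.*

*(a) Put $a_0=\alpha_*+\epsilon$. With probability tending to one,*
$$\max_j\big|\max(\hat\alpha_j,a_0)-\max(\alpha_j,a_0)\big|\le m^{\epsilon}(m^{-1/2}+\eta).$$

*(b) Let $E=0$ and let $N$ be known. Suppose $\alpha_j\le\alpha_*-2\epsilon$ for some $j\le r+1$. There are random vectors $v_1,\dots,v_j$ with the following two properties.*

- *With probability tending to one, they are bounded and the $j$th eigenvalue for the perturbed path exceeds $\alpha_*-\epsilon$.*
- *The law of $Z$ under the perturbed path, averaged over the $v_l$, is contiguous to its original law.*

*Hence no estimator of the $j$th eigenvalue based on $Z$ is consistent both at the original path and along all its bounded perturbations.*

The threshold can be located from the data.

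**Proposition 1.** *Assume A1–A2 and $\alpha_*\ge b+\epsilon$. For each large constant $J$, with probability tending to one,*
$$\alpha_*+c/J\le\sup\{\alpha: m^{-1}\operatorname{tr}\hat\Gamma(\alpha)^2\ge J\}\le\alpha_*+C/J .$$

Since $r$ is arbitrary, it is enough to state the limit law for the $r$th spike.

- **B1.** $\kappa>1/2$ and $\alpha_r\ge\alpha_*+\epsilon$. If $r>1$, also $\alpha_{r-1}\ge\alpha_r+\epsilon$.

**Theorem 2.** *Assume A1–A2 and B1. Put $s_i=u_r^T\Sigma_iu_r$ and*
$$\sigma^2=\frac2m\,s^T\{I-R(\alpha_r)\}^{-1}s .$$
*Then $\sqrt m(\hat\alpha_r-\alpha_r)/\sigma\Rightarrow\mathcal N(0,1)$.*

For a perturbation (3) by one vector $v$, write $\alpha_r(v)$ and $\sigma(v)$ for the corresponding quantities. Fix a large $C'$ and a small $\epsilon'>0$. Let $\mathcal V_m$ be the set of $v$ with $|v|\le C'$ for which B1 holds with $\epsilon'$ and
$$|\alpha_r(v)-\alpha_r|\le m^{-1/2}\log m,\qquad|\sigma(v)-\sigma|\le1/\log m .$$

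**Theorem 3.** *Assume A1–A2 and B1, with $E=0$ and $N$ known. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $\xi\sim\mathcal N(0,1)$. Then*
$$\inf_{\check\alpha}\ \sup_{v\in\mathcal V_m}\mathbb E_v\,\ell\big(\sqrt m\{\check\alpha-\alpha_r(v)\}\big)=\mathbb E\,\ell(\sigma\xi)+o(1).$$
*The infimum is over all estimators based on $Z$, including those that know the unperturbed path. The estimator $\hat\alpha_r$ attains the right-hand side.*

## 3 Comparison of models with or without Class $\mathcal C$

In this section $E=N=0$ and $p/m\to y>0$. The volatility functions are fixed, smooth and positive, and their squares integrate to one. The formulas hold up to $o(1)$.

### 3.1 The price of not assuming Class $\mathcal C$

Suppose the true path is in Class $\mathcal C$. Put
$$\varrho(\alpha)=\frac1m\sum_{j>r}\frac{\alpha_j^2}{(\alpha-\alpha_j)^2}=1-\psi'(\alpha),\qquad \kappa_4=\int_0^1\gamma_t^4\,dt\ge1 .$$
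The matrix $R(\alpha)$ has rank one, and
$$\rho(\alpha)=\kappa_4\,\varrho(\alpha),\qquad\sigma^2=\frac{2\kappa_4\alpha_r^2}{1-\kappa_4\,\varrho(\alpha_r)} .$$
Under constant volatility, the condition $\psi'(\alpha)>0$ and the classical variance $2\alpha^2/\psi'(\alpha)$ are therefore optimal for every bulk.

If the bulk eigenvalues all equal one, then $\alpha_*=1+\sqrt{\kappa_4y}$. Spikes between $1+\sqrt y$ and $1+\sqrt{\kappa_4y}$ can be estimated when Class $\mathcal C$ is assumed, and cannot be estimated otherwise. The obstruction in (3) is a factor with constant loadings and volatility $\gamma_t^2$ in place of $\gamma_t$.

### 3.2 The sector model

Let $\Theta_t=\operatorname{diag}(\gamma_{lt}\Lambda_l)$ with a fixed number of sectors. Let $\varrho_l(\alpha)$ be the part of the sum $\varrho(\alpha)$ that comes from sector $l$. Then $\rho(\alpha)$ is the largest eigenvalue of
$$\Big(\sqrt{\varrho_l(\alpha)\varrho_{l'}(\alpha)}\int_0^1\gamma_{lt}^2\gamma_{l't}^2\,dt\Big)_{l,l'} .$$

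The estimator based on $\mathcal B_m$ can be inconsistent here. Take $\Theta_t\Theta_t^T=\operatorname{diag}(\alpha,\gamma_t^2I_{p-1})$, so that $\mathrm{ICV}=\operatorname{diag}(\alpha,I_{p-1})$. Uniformly in $i$, we have $|z_i|^2=(p/m)\gamma_{i/m}^2(1+o_P(1))$. Thus $\mathcal B_m=\sum_iz_iz_i^T/\gamma_{i/m}^2+o_P(1)$.

After this rescaling, the last $p-1$ rows are white noise. By rotation invariance, the law of the spectrum depends on the first row only through its squared norm, which tends to $\alpha\int\gamma_t^{-2}dt$. The estimator converges to this number whenever it exceeds $1+\sqrt y$.

For the mean intraday pattern in the simulations of Shen, Yao and Li (2017), $\gamma_t^2=1+\frac89\cos2\pi t$, the limit is $9\alpha/\sqrt{17}\approx2.18\,\alpha$. With $y=1$, a spike is reported even when the ICV is the identity.

## 4 Conclusions

The spikes of the ICV can be estimated efficiently although the co-volatility path cannot be recovered. The matrix $R(\alpha)$ determines both the threshold and the best variance, and program (2) attains both.

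Some questions remain. Without noise, the lower bounds concern all the observations. With noise, they concern the pre-averaged returns, and the raw prices may carry more information. We have not treated leverage, diverging spikes, the critical case $\rho=1$, or the estimation of $\sigma$.

## Appendix A. Proofs of Theorem 1(a) and Proposition 1

We write $\xi\prec\delta$, or $\xi=O_\prec(\delta)$, if $\mathbb P(|\xi|>m^{e}\delta)\le m^{-D}$ for all fixed $e,D>0$ and large $m$. Such bounds are uniform in indices and deterministic parameters. Unless stated otherwise, errors are in spectral norm for matrices and in maximum norm for vectors in $\mathbb R^m$. We need four lemmas.

**Lemma 1.** *For symmetric $K$ and $L>1$, there is a unique $d$ with $\operatorname{dg}\phi(D_d-K)=\mathbf 1$. The matrix $\phi(D_d-K)$ solves (2).*

*Proof.* The matrix $\phi(H)$ is the unique maximizer of $\log\det\Gamma-\operatorname{tr}(H\Gamma)$ over $0<\Gamma\le LI$. Take $H=D_d-K$ and add $\sum_id_i$ to the maximum value. This gives a convex function of $d$ with gradient $\mathbf 1-\operatorname{dg}\phi(D_d-K)$. Restricting to diagonal $\Gamma$ shows that the function is coercive, since $L>1$. So a solution $d$ exists, and any solution yields the unique optimizer $\Gamma$ of (2).

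If $d$ and $d'$ are solutions, then $D_d-K$ and $D_{d'}-K$ both equal $\Gamma^{-1}$ on the eigenspaces of $\Gamma$ with eigenvalue below $L$. The range of $D_{d-d'}$ therefore lies in the eigenspace for $L$. If $d_i\ne d_i'$, this gives $\Gamma_{ii}=L$, a contradiction. ∎

The next three lemmas concern a *normalized model*. In it, $X$ has independent columns $x_i\sim\mathcal N(0,S_i/m)$ with $\|S_i\|\le C$. Put $\bar S(g)=m^{-1}\sum_ig_iS_i$. Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\bar S(\mathbf 1)$, and let $U$ hold its first $r$ eigenvectors. Define
$$P=I-UU^T,\quad F=U^TX,\quad\mathcal G(g)=P\{I-P\bar S(g)P\}^{-1}P,$$
and $R_{il}=m^{-2}\operatorname{tr}\{\mathcal G(\mathbf 1)S_i\mathcal G(\mathbf 1)S_l\}$. We assume
$$\theta_{r+1}\le1-c,\qquad\|R\|\le1-c.\tag{A.1}$$
Since $0\le R_{il}\le C/m$, the matrix $(I-R)^{-1}$ has nonnegative entries. The vector $q=(I-R)^{-1}\mathbf 1$ satisfies $q=\mathbf 1+Rq$ and $|q|\le C\sqrt m$, so $1\le q_i\le C$.

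For $0<g_l\le1+c_1$ with $c_1$ small, define
$$\Psi_i(g)=g_i^{-1}+m^{-1}\operatorname{tr}\{S_i\mathcal G(g)\}.$$
Each $\Psi_i$ is convex, and its second term is nondecreasing in every coordinate. Also,
$$\Psi(\mathbf 1+t)=\Psi(\mathbf 1)-(I-R)t+O(\|t\|_\infty^2).\tag{A.2}$$
Put $d=\Psi(\mathbf 1)$, $A=D_d-X^TPX$ and $\Gamma=A^{-1}$.

**Lemma 2.** *There are constants $c_0,C_0$ such that $\|X\|\le C_0$ and $A\ge c_0I$ with probability at least $1-Ce^{-cm}$.*

*Proof.* The bound on $\|X\|$ is the usual net argument. For $A$, we use Corollary 2.3 of Bandeira, Cipolloni, Schröder and van Handel (2024) together with Lehner's formula, their (1.6). These state that a self-adjoint Gaussian matrix $\mathcal H$ of size $n_0$, with centered part $\mathcal H_0$, satisfies
$$\lambda_{\max}(\mathcal H)\le\inf_{M>0}\lambda_{\max}\big(\mathbb E\mathcal H+M^{-1}+\mathbb E[\mathcal H_0M\mathcal H_0]\big)+C\sqrt{v_0\sigma_0}\,(\log n_0)^{3/4}+Cv_0x$$
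with probability at least $1-e^{-x^2}$. Here $\sigma_0^2=\|\mathbb E\mathcal H_0^2\|$, and $v_0^2$ is the norm of the covariance matrix of the entries.

For a small constant $\delta$, put $g=\mathbf 1+\delta q$ and take
$$\mathcal H=\begin{pmatrix}-I&PX\\X^TP&-D_d\end{pmatrix},\qquad M=\begin{pmatrix}\{(1-\delta^2)I-P\bar S(g)P\}^{-1}&0\\0&D_g\end{pmatrix}.$$
The matrix inside the infimum is block diagonal. Its first block is $-\delta^2I$. Its second block is diagonal, with entries $\Psi_i(g)-d_i+O(\delta^2)=-\delta+O(\delta^2)$.

Since $\sigma_0\le C$ and $v_0\le Cm^{-1/2}$, we obtain $\mathcal H\le-\delta^2I/2$ with the stated probability. Testing this inequality on vectors $(PXw,w)$ gives $A\ge\delta^2I/2$. ∎

Let $\chi\in[0,1]$ be a Lipschitz function of $\|X\|$ and $\lambda_{\min}(A)$. Choose it to equal one on the event of Lemma 2, and to vanish unless $\|X\|\le2C_0$ and $A\ge c_0I/2$. We shall use the following fact.

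**(C)** Consider a product of boundedly many factors, each of which is $X$, $X^T$, a bounded deterministic matrix, or $(A+D_t)^{-1}$ with deterministic $t_i\ge-c_0/4$. Let $f(X)$ be a bilinear form of this product in deterministic unit vectors. Then $\chi f$ is bounded and Lipschitz, so it has sub-Gaussian fluctuations of order $m^{-1/2}$. If $f$ is odd under $x_i\mapsto-x_i$ for some $i$, or under $X\mapsto-X$, then $\mathbb E\chi f=0$ and $f\prec m^{-1/2}$.

**Lemma 3.** *Let $a$ be a deterministic unit vector.*

*(i) The quantities $\Gamma_{il}-\delta_{il}$, $(\Gamma X^Ta)_i$ and $\sup_{-C\le\lambda\le c_0/4}|((A-\lambda I)^{-1}\Gamma X^Ta)_i|$ are $O_\prec(m^{-1/2})$.*

*(ii) The quantities $F\Gamma F^T-\operatorname{diag}(\theta_1,\dots,\theta_r)$ and $a^TPX\Gamma F^T$ are $O_\prec(m^{-1/2})$.*

*(iii) If $a$ is a column of $U$ and $s_i=a^TS_ia$, then, with errors $O_\prec(m^{-1/4})$,*
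$$\frac1m\operatorname{tr}\Gamma^2=\frac1m\mathbf 1^T(I-R)^{-1}\mathbf 1,\qquad\sum_is_i(\Gamma X^Ta)_i^2=\frac1ms^T(I-R)^{-1}s .$$

*Proof.* Except for the diagonal of $\Gamma$, part (i) follows from (C) by oddness, with a net in $\lambda$.

For $t\in[-c_0/4,3]^m$, put
$$\Gamma^t=(A+D_t)^{-1},\quad Q=X\Gamma^tX^T,\quad\bar g(t)=\mathbb E[\chi\operatorname{dg}\Gamma^t],\quad\bar Q=\mathbb E[\chi Q].$$
The derivative of $(\Gamma^tX^Ta')_i$ with respect to $x_i$ in direction $w$ is
$$\Gamma^t_{ii}\,w^T(I+PQ)a'+(\Gamma^tX^TPw)_i(\Gamma^tX^Ta')_i .$$
Apply Gaussian integration by parts, which takes $w=S_ia$. By (C), the last product has expectation $O(1/m)$, and the two factors of the first term have covariance $O(1/m)$. The errors from the cutoff are exponentially small. For unit vectors $a,a'$ we get
$$m\,\mathbb E[\chi\,(a^Tx_i)(\Gamma^tX^Ta')_i]=\bar g_i\,a^TS_i(I+P\bar Q)a'+O(1/m).\tag{A.3}$$
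Averaging over $i$ gives
$$\bar Q=\bar S(\bar g)(I+P\bar Q)+O(1/m).\tag{A.4}$$
If $\max_i\bar g_i\le1+c_1$, this implies $P+P\bar QP=\mathcal G(\bar g)+O(1/m)$.

Next, sum (A.3) over $a=a'$ in an orthonormal basis of the range of $P$. We have $(\Gamma^tX^TPX)_{ii}=(d_i+t_i)\Gamma^t_{ii}-1$ and $\bar g_i\ge c$. Therefore
$$\Psi(\bar g(t))=d+t+O(1/m)\quad\text{whenever }\max_i\bar g_i(t)\le1+c_1.\tag{A.5}$$

Now let $\|t\|_\infty\le Cm^{-1/4}$ and $g=\mathbf 1-(I-R)^{-1}t$. We claim that $\bar g(t)=g+O(m^{-1/2})$. Put $g^+=g+C_1m^{-1/2}q$. For large $C_1$, (A.2) gives $\Psi(g^+)\le d+t-m^{-1/2}\mathbf 1$.

The continuous path $\bar g(t+x\mathbf 1)$, $0\le x\le2$, lies strictly below $g^+$ at $x=2$. Suppose that, as $x$ decreases, it first touches $g^+$ in coordinate $i$. At that point $\Psi_i(\bar g)\le\Psi_i(g^+)$, contradicting (A.5). Hence $\bar g(t)\le g^+$.

Convexity and (A.5) then give $(I-R)(\bar g-\mathbf 1)\ge-t-Cm^{-1}\mathbf 1$. Multiplying by $(I-R)^{-1}$ gives $\bar g\ge g-Cm^{-1}q$. This proves the claim and completes (i).

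Since $P\bar S(\mathbf 1)U=0$, equation (A.4) now yields
$$P\bar QU=O(\|t\|_\infty+m^{-1/2}),\qquad U^T\bar QU=U^T\bar S(g)U+O(m^{-1/2}).$$
Taking $t=0$ and using (C) proves (ii). For (iii), take $t=m^{-1/4}\mathbf 1$ in the claim and $t=m^{-1/4}s$ in the last display. In each case, compare with $\Gamma^t=\Gamma-\Gamma D_t\Gamma+O(m^{-1/2})$. ∎

Apply Lemma 1 with $K=X^TPX$ and $L=m+1$, for which the upper constraint is inactive. It gives a unique positive definite matrix
$$\tilde\Gamma=(D_{\tilde d}-X^TPX)^{-1}\quad\text{with}\quad\operatorname{dg}\tilde\Gamma=\mathbf 1 .$$

**Lemma 4.** *We have $\|\tilde\Gamma-\Gamma\|\prec m^{-1/2}$. Let $E$ be deterministic with $\|E\|^2\le C\eta$. For $X'$ with $\|X'-X-E\|\le C\eta$, form $\hat\Gamma$ and $H$ from $K=X'^TX'$ and $L=\log m$. With probability $1-O(m^{-D})$ for every $D$, simultaneously for all such $X'$, the number of nonpositive eigenvalues of $H$ equals the number of eigenvalues in $[1,\infty)$ of an $r\times r$ matrix $T'$. Uniformly in $X'$,*
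$$T'=F\tilde\Gamma F^T+O_\prec(\eta),\qquad m^{-1}\operatorname{tr}\hat\Gamma^2=m^{-1}\operatorname{tr}\Gamma^2+O_\prec(\sqrt\eta).$$

*Proof.* Let $B=(\Gamma_{il}^2)_{i,l}$. It is a principal submatrix of $\Gamma\otimes\Gamma$, so $B\ge cI$. Its off-diagonal entries are $O_\prec(1/m)$. If $Bt=e$, then $|t|\le C\sqrt m\|e\|_\infty$, and the $i$th equation gives $|t_i|\prec\|e\|_\infty$. Thus
$$\|B^{-1}\|_{\infty\to\infty}\prec1.\tag{A.6}$$

Let $\delta=m^{e_0}\sqrt\eta$ with $0<e_0<\kappa/4$. For $\|t\|_\infty\le\delta$, put
$$A_t=D_{d+t}-X'^TPX',\qquad F'=U^TX',\qquad H_t=A_t-F'^TF' .$$
Expand $A_t^{-1}$ around $\Gamma$. In the two expressions below, the terms linear in $E$ are odd in $X$, so by (C) they are $O_\prec(\sqrt{\eta/m})$. Uniformly in $t$ and $X'$,
$$\begin{aligned}\operatorname{dg}A_t^{-1}&=\operatorname{dg}\Gamma-Bt+O_\prec(\delta^2),\\F'A_t^{-1}F'^T&=F\Gamma F^T-F\Gamma D_t\Gamma F^T+O_\prec(\delta^2).\end{aligned}\tag{A.7}$$

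We next compare $\phi(H_t)$ with $A_t^{-1}$. Let $\Pi$ be the spectral projection of $H_t$ on $(-\infty,1/L]$, which has rank at most $r$. With $\Xi=F'^TF'-(L^{-1}I-H_t)_+$,
$$\phi(H_t)=(A_t-\Xi)^{-1}=A_t^{-1}+A_t^{-1}\{\Xi+\Xi\,\phi(H_t)\,\Xi\}A_t^{-1}.$$
The $i$th diagonal entry of the last term has modulus at most $CL(|F'A_t^{-1}e_i|^2+|\Pi A_t^{-1}e_i|^2)$.

An eigenvector $w$ of $H_t$ with eigenvalue $\lambda\le1/L$ satisfies $w=(A_t-\lambda I)^{-1}F'^TF'w$. Also $\|A_t-A\|+\|F'-F\|\le C\delta$. By Lemma 3(i), both norms above are therefore $O_\prec(\delta)$. So the first line of (A.7) also holds for $\operatorname{dg}\phi(H_t)$.

Put $t^0=B^{-1}(\operatorname{dg}\Gamma-\mathbf 1)=O_\prec(m^{-1/2})$. The continuous map
$$t\mapsto t+B^{-1}\{\operatorname{dg}\phi(H_t)-\mathbf 1\}=t^0+O_\prec(\delta^2)$$
sends the cube $\|t\|_\infty\le\delta$ into itself. By Brouwer's theorem it has a fixed point $\hat t$, and by Lemma 1, $H=H_{\hat t}$. Since $e_0$ is arbitrary, $\hat t=t^0+O_\prec(\eta)$. The same argument with $X'=X$, $\eta=1/m$ and $A_t^{-1}$ in place of $\phi(H_t)$ gives $\tilde d-d=t^0+O_\prec(1/m)$.

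Take $T'=F'A_{\hat t}^{-1}F'^T$. The eigenvalue count holds because $A_{\hat t}>0$, and the estimate of $T'$ follows from (A.7). Finally, $\hat\Gamma-A_{\hat t}^{-1}$ has rank at most $2r$ and norm at most $CL$, which gives the trace estimate. ∎

**Proof of Theorem 1(a).** Condition on $E$. For $\alpha\ge a_0$, put $M=(\alpha I+N)^{1/2}$. Then $M^{-1}X$ is a normalized model with $S_i=M^{-1}\Sigma_iM^{-1}$ and $\bar S(\mathbf 1)-I=M^{-1}(\Omega-\alpha I)M^{-1}$. By Ostrowski's theorem,
$$\theta_j(\alpha)-1=\frac{\alpha_j-\alpha}{\alpha+\vartheta_j}\quad\text{for some }\vartheta_j\in[0,\|N\|].\tag{A.8}$$

The bounded matrices $\mathcal G(\mathbf 1)$ and $MG(\alpha)M$ both invert $I-\bar S(\mathbf 1)$ up to rank $r$, so their difference has rank at most $2r$. The normalized $R$ therefore differs from $R(\alpha)$ by $O(m^{-2})$ in each entry. By (1), $\rho(\alpha)\le(\alpha_*/\alpha)^2$. Hence (A.1) holds uniformly in $\alpha\ge a_0$.

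Apply Lemmas 3 and 4 on a grid of polynomial size in $\alpha^{-1/2}$, with mesh at most $1/m$. For every $\alpha\ge a_0$, the matrix $(\alpha I+\hat N)^{-1/2}Z$ is an admissible $X'$ at the nearest grid point.

So with probability tending to one, for all $\alpha\ge a_0$, the eigenvalues of $T'$ are within $m^{\epsilon/2}(m^{-1/2}+\eta)$ of $\theta_1(\alpha),\dots,\theta_r(\alpha)$. The result follows from (A.8) and the definition of $\hat\alpha_j$. ∎

**Proof of Proposition 1.** By Lemmas 3 and 4,
$$m^{-1}\operatorname{tr}\hat\Gamma(\alpha)^2=m^{-1}\mathbf 1^T\{I-R(\alpha)\}^{-1}\mathbf 1+o_P(1),$$
uniformly over $\alpha$ at least a fixed distance above $\alpha_*$. The main term is at most $1/(1-\rho)$.

If $\rho\ge1/2$, the nonnegative unit Perron vector $e$ of $R$ satisfies $\|e\|_\infty\le Cm^{-1/2}$, and hence $\mathbf 1^Te\ge c\sqrt m$. The main term is then at least $c/(1-\rho)$. Finally, $\rho(\alpha_*)=1$, and (1) gives $1-\rho(\alpha)\asymp\min(1,\alpha-\alpha_*)$. ∎

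## Appendix B. Proof of Theorem 2

Work in the normalized model at a level $\alpha$ in a small fixed interval around $\alpha_r$. By (A.8), $\theta_r(\alpha)$ is separated from the other eigenvalues. Its unit eigenvector $a$ and the projection $P$ are thus smooth in $\alpha$, with bounded derivatives. Put
$$\tau(\alpha)=a^TX\tilde\Gamma X^Ta,\qquad\tilde B=(\tilde\Gamma_{il}^2)_{i,l}.$$

For every $X$, we have $\|\tilde\Gamma\|\le m$ and
$$\|\tilde\Gamma^{-1}\|\le\sum_i\tilde d_i=m+\operatorname{tr}(X^TPX\tilde\Gamma)\le m(1+\|X\|^2).$$
By the implicit function theorem, $\tilde\Gamma$ is smooth, with derivatives bounded polynomially in $m$ and $\|X\|$. Our $O_\prec$ bounds therefore pass to expectations, and they extend from a fine grid to all $\alpha$ in the interval. By Lemma 4, the estimates of Lemma 3 that involve only $\Gamma$ also hold for $\tilde\Gamma$, and (A.6) holds for $\tilde B$.

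*Step 1: reduction to a fixed level.* The off-diagonal entries of $F\tilde\Gamma F^T$ are $O_\prec(m^{-1/2})$, so its $r$th eigenvalue is $\tau(\alpha)+O_\prec(1/m)$. Theorem 1(a), Lemma 4 and $\kappa>1/2$ then give
$$\tau(\hat\alpha_r)=1+o_P(m^{-1/2}).$$

Let $K_0=X^TPX$, let dots denote derivatives in $\alpha$, and put $J=\dot K_0-D_{\dot{\tilde d}}$. Differentiating $\operatorname{dg}\tilde\Gamma=\mathbf 1$ twice gives
$$\tilde B\dot{\tilde d}=\operatorname{dg}(\tilde\Gamma\dot K_0\tilde\Gamma),\qquad\tilde B\ddot{\tilde d}=\operatorname{dg}(\tilde\Gamma\ddot K_0\tilde\Gamma+2\tilde\Gamma J\tilde\Gamma J\tilde\Gamma).$$
By (A.6), $\ddot\tau\prec1$. Since $\tau-\theta_r\prec m^{-1/2}$ uniformly, Taylor's formula with step $m^{-1/4}$ shows that the derivative of $\tau-\theta_r$ is $O_\prec(m^{-1/4})$.

Put $\bar s=\alpha_r+u_r^TNu_r$. At $\alpha=\alpha_r$, we have $\theta_r=1$, $\dot\theta_r=-1/\bar s$ and $a=Mu_r/\sqrt{\bar s}$. Using the rate in Theorem 1(a), we obtain
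$$\sqrt m(\hat\alpha_r-\alpha_r)=\bar s\,\zeta_0+o_P(1),\qquad\zeta_0=\sqrt m\{\tau(\alpha_r)-1\}.\tag{B.1}$$

*Step 2: Stein's method.* Fix $\alpha=\alpha_r$. Let $\partial_i$ be the derivative with respect to $x_i$ in direction $S_ia$. Put
$$y=\tilde\Gamma X^Ta,\qquad w^i=\tilde\Gamma X^TPS_ia,\qquad\tilde Q=X\tilde\Gamma X^T .$$
All coordinates of $y$ and $w^i$ are $O_\prec(m^{-1/2})$. Differentiating the constraint gives $(\tilde B\,\partial_i\tilde d)_l=2\tilde\Gamma_{li}w^i_l$, so the Euclidean norm of $\partial_i\tilde d$ is $O_\prec(m^{-1/2})$. Next,
$$\begin{aligned}\partial_iy_i&=a^TS_i(I+P\tilde Q)a+w^i_iy_i-\sum_l\tilde\Gamma_{il}\,y_l\,\partial_i\tilde d_l,\\\partial_i\tau&=2y_i\,a^TS_i(I+P\tilde Q)a-\sum_ly_l^2\,\partial_i\tilde d_l .\end{aligned}$$
In each line, the terms after the first are $O_\prec(1/m)$ by the Cauchy–Schwarz inequality.

Since $a^T\bar S(\mathbf 1)=a^T$ and $a^TP=0$, the first line gives
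$$\frac1m\sum_i\partial_iy_i=1+O_\prec(1/m).$$
By Lemma 3(ii) and (iii), the second line gives
$$\sum_iy_i\,\partial_i\tau=\sigma^2/\bar s^2+O_\prec(m^{-1/4}).$$

Write $\tau=\sum_i(a^Tx_i)y_i$ and integrate by parts. Uniformly for bounded $\lambda$,
$$\mathbb E[\zeta_0e^{\mathrm i\lambda\zeta_0}]=\mathrm i\lambda(\sigma^2/\bar s^2)\,\mathbb Ee^{\mathrm i\lambda\zeta_0}+o(1).$$
Solving this differential equation for the characteristic function, and using (B.1) and $c\le\sigma\le C$, proves the theorem. ∎

**Remark 1.** The errors above are uniform over models that satisfy the assumptions with the same constants. The proof also gives asymptotic independence.

Let $(x_i,f_i)$ be independent, jointly Gaussian pairs in the original coordinates. Let $\Phi$ be a bounded smooth function of $(f_i)$ such that
$$\mathbb E\sum_i\big\{\operatorname{Cov}(\sqrt m\,u_r^Tx_i,f_i)\cdot\nabla_{f_i}\Phi\big\}^2\to0 .$$
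Inserting $\Phi$ in the integration by parts adds one term, which is $o(1)$ by the Cauchy–Schwarz inequality and $\mathbb E|y|^2\le C$. Hence
$$\mathbb E[e^{\mathrm i\lambda\sqrt m(\hat\alpha_r-\alpha_r)}\Phi]=e^{-\lambda^2\sigma^2/2}\,\mathbb E\Phi+o(1).$$

## Appendix C. Proofs of Theorems 1(b) and 3

We return to the original coordinates, and $U,P$ now refer to $\Omega$. We use the conditional second moment method, as in Perry, Wein, Bandeira and Moitra (2018), with priors adapted to the path.

Under (3), the returns can be generated by adding $\Sigma_iw_i/\sqrt m$ to $x_i$. Here $w_i=\sum_lf_{il}v_l$, and the $f_{il}$ are independent standard normal variables. Given $w=(w_i)$, the likelihood ratio with respect to the original law $\mathbb P$ is
$$\mathcal L_w=\exp\sum_i\big(\sqrt m\,w_i^Tx_i-\tfrac12w_i^T\Sigma_iw_i\big).$$
It satisfies
$$\mathcal L_w\mathcal L_{w'}=e^{\omega}\mathcal L_{w+w'},\qquad\omega=\sum_iw_i^T\Sigma_iw_i'.\tag{C.1}$$

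Write $G,R,\rho$ for their values at a level $\alpha$, and put $u=u_r$. We use two kinds of prior.

- **(I)**, for Theorem 1(b). Take $\alpha=\alpha_*-\epsilon$, so that $1+c\le\rho\le C$ by (1). Put $\beta=\rho^{-3/4}$, and let $v_1,\dots,v_j$ be i.i.d. $\mathcal N(0,\beta G/m)$.
- **(II$_h$)**, for Theorem 3, with $h\ge0$ fixed. Take $\alpha=\alpha_r$ and $\beta=j=1$. Let $v\sim\mathcal N(\nu_hu,G/m)$, where $\nu_h^2=2h/(\sigma^2\sqrt m)$.

In both cases $\beta^2\rho\le1-c$, and $|v_l|\le C$ with probability tending to one. The Hanson–Wright inequality gives
$$v_l^T\Sigma_iG\Sigma_{i'}v_{l'}=\delta_{ll'}\,\beta mR_{ii'}+O_\prec(m^{-1/2}).\tag{C.2}$$
The perturbed mean is $\Omega'=\Omega+VV^T$, where $V$ has columns $\Sigma_iv_l/\sqrt m$. By (C.2),
$$V^TGV=\beta\,I_j\otimes R+O_\prec(m^{-1/2}).\tag{C.3}$$

**Lemma 5.** *Let $w,w'$ be independent. Let them both come from (I), or from (II$_h$) and (II$_{h'}$) respectively. Write $\mathbb E'$ for expectation over $w'$. There is an event $\mathcal E$, determined by the variables that generate $w$ and of probability tending to one, on which $\mathbb E'e^{(1+c)\omega}$ is bounded. In the second case, on $\mathcal E$,*
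$$\mathbb E'e^\omega=\Delta\,e^{hh'/\sigma^2}+o(1),\qquad\Delta=\det(I-R)^{-1/2}\le C .$$

*Proof.* Given $w$, the vector $(w_i^T\Sigma_iv_l')_i$ is Gaussian. Its covariance matrix $W$ and its mean $e$ are
$$W_{ii'}=\frac\beta mw_i^T\Sigma_iG\Sigma_{i'}w_{i'},\qquad e_i=\nu_{h'}w_i^T\Sigma_iu,$$
with $e=0$ in case (I). Integrating over $f'$ and then over $v'$ gives, when $\lambda^2\|W\|<1$,
$$\mathbb E'e^{\lambda\omega}=\Big[\det(I-\lambda^2W)^{-1/2}\exp\Big\{\frac{\lambda^2}2e^T(I-\lambda^2W)^{-1}e\Big\}\Big]^j.\tag{C.4}$$

Let $D_l=\operatorname{diag}(f_{1l},\dots,f_{ml})$. By (C.2), $W$ differs from $\beta^2\sum_lD_lRD_l$ by $O_\prec(m^{-3/2})$ in each entry. The nonzero eigenvalues of $\sum_lD_lRD_l$ are those of the block matrix $(R^{1/2}D_lD_{l'}R^{1/2})_{l,l'}$, and
$$\mathbb E\|R^{1/2}(D_lD_{l'}-\delta_{ll'}I)R^{1/2}\|_F^2\le2\sum_iR_{ii}^2=O(1/m).$$
So the ordered eigenvalues of $W$, padded with zeros, are uniformly within $o_P(1)$ of those of $\beta^2I_j\otimes R$. Also $\operatorname{tr}W=j\beta^2\operatorname{tr}R+o_P(1)$, and $\operatorname{tr}R\le C$. These facts bound the determinant factor in (C.4) for $\lambda\le1+c$. In case (II), they show that it equals $\Delta+o_P(1)$ at $\lambda=1$.

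In case (II), $e=\nu_h\nu_{h'}D_1s+o_P(1)$ in Euclidean norm. Moreover,
$$s^TD_1(I-D_1RD_1)^{-1}D_1s=s^TD_1^2s+s^TD_1^2R^{1/2}(I-R^{1/2}D_1^2R^{1/2})^{-1}R^{1/2}D_1^2s .$$
Since $\mathbb E|R^{1/2}(D_1^2-I)s|^2=O(1)$, this equals $s^T(I-R)^{-1}s+o_P(m)$. At $\lambda=1$, the exponent in (C.4) is therefore $hh'/\sigma^2+o_P(1)$. Take $\mathcal E$ to be the event that these errors lie below a deterministic sequence tending slowly to zero. It need not depend on $h'$, which only rescales $e$. ∎

**Proof of Theorem 1(b).** Let $\mathbb Q$ be the mixture law under (I), and let $\mathcal L=\mathbb E_w[1_{\mathcal E}\mathcal L_w]$. By (C.1) and Lemma 5, $\mathbb E_{\mathbb P}\mathcal L^2\le C$. So every event $\mathcal A$ satisfies $\mathbb Q(\mathcal A)\le o(1)+\{C\,\mathbb P(\mathcal A)\}^{1/2}$, which is contiguity.

On the other hand, $\beta\rho=\rho^{1/4}\ge1+c$. By (C.3), with probability tending to one, $V^TGV$ has $j$ eigenvalues above one. Then $P\Omega'P$ has $j$ eigenvalues above $\alpha$, and so does $\Omega'$.

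An estimator consistent under $\mathbb P$ stays near $\alpha_j\le\alpha-\epsilon$ under $\mathbb Q$. It must therefore fail along some deterministic sequence of bounded perturbations. ∎

**Lemma 6.** *Perturb the path by $v$ from (II$_h$), and possibly also by an independent $v'$ from (II$_0$). With probability tending to one, the perturbed model satisfies A1 and B1, with constants independent of $h$. For a suitable choice of the sign of $u_r'$, the quantities*
$$\sqrt m(\alpha_r'-\alpha_r)-h,\qquad|u_r'-u|,\qquad\sigma'-\sigma$$
*are $O_\prec(m^{-1/4})$.*

*Proof.* Estimate (C.3) remains valid for the two vectors. Together with $\|V\|_F\le C$, it gives $\|V^TG(\lambda)V\|\le1-c$ for $\lambda\ge\alpha_r-c$. Hence $P\Omega'P\le(\alpha_r-c)I$. Also $\|U^TV\|=O(m^{-1/4})$. The first $r$ eigenvalues and the vector $u_r$ therefore move by $O(m^{-1/4})$, and the gaps around $\alpha_r$ persist.

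By Schur complementation, $\lambda=\alpha_r'$ is an eigenvalue of
$$\operatorname{diag}(\alpha_1,\dots,\alpha_r)+U^TV\{I-V^TG(\lambda)V\}^{-1}V^TU .$$
The second term is $O(m^{-1/2})$. In Euclidean norm, $V^Tu=\nu_hm^{-1/2}(s,0)+O_\prec(m^{-1/2})$, where the zero block corresponds to $v'$. First-order perturbation theory gives
$$\alpha_r'-\alpha_r=\nu_h^2\sigma^2/2+O_\prec(m^{-3/4})=h/\sqrt m+O_\prec(m^{-3/4}).$$

The differences $\Sigma_i'-\Sigma_i$ have bounded trace norm. So does $G'(\lambda)-G(\lambda)$, which equals $G'(\lambda)VV^TG(\lambda)$ up to a bounded matrix of rank at most $2r$. Thus $R'(\alpha_r')=R+O(m^{-1/2})$. This gives the estimate of $\sigma'$ and, by (1), the remaining part of B1. ∎

**Proof of Theorem 3.** The upper bound is Theorem 2, applied uniformly over $\mathcal V_m$. For the lower bound, we may pass to a subsequence along which $\sigma$ converges. Put $\zeta=\sqrt m(\hat\alpha_r-\alpha_r)$. Let $\mathbb Q_h$ be the mixture law under (II$_h$), and let $\mathcal L^h=\mathbb E_w[1_{\mathcal E}\mathcal L_w]$ be its truncated likelihood ratio.

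Let $\varphi$ be bounded and continuous. By (C.1),
$$\mathbb E_{\mathbb P}[\mathcal L^h\mathcal L^0\varphi(\zeta)]=\mathbb E[1_{\mathcal E}1_{\mathcal E'}e^\omega\varphi(\zeta)].$$
On the right, the path is perturbed by both $v$ and $v'$, and $\omega=\sum_if_if_i'\,v^T\Sigma_iv'$.

Condition on $v$ and $v'$. The covariances of $\sqrt m\,u_r'^Tx_i$ with $f_i$ and $f_i'$ are $u_r'^T\Sigma_iv$ and $u_r'^T\Sigma_iv'$. By Lemma 6, they are $O_\prec(m^{-1/4})$. Also $\sum_i(v^T\Sigma_iv')^2=O_P(1)$.

Remark 1 therefore applies to bounded functions of $\omega$ with bounded derivative. So $\zeta$ is asymptotically $\mathcal N(h,\sigma^2)$ and asymptotically independent of $\omega$. By Lemma 5, $1_{\mathcal E}e^\omega$ is uniformly integrable with mean $\Delta+o(1)$. Hence
$$\mathbb E_{\mathbb P}[\mathcal L^h\mathcal L^0\varphi(\zeta)]=\Delta\,\mathbb E\varphi(h+\sigma\xi)+o(1).$$

Lemma 5 also gives $\mathbb E_{\mathbb P}(\mathcal L^h)^2\le\Delta e^{h^2/\sigma^2}+o(1)$. Put $e_h(x)=\exp\{(hx-h^2/2)/\sigma^2\}$. Expanding the square, we obtain
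$$\mathbb E_{\mathbb P}\{\mathcal L^h-\mathcal L^0\varphi(\zeta)\}^2\le\Delta\,\mathbb E\{e_h(\sigma\xi)-\varphi(\sigma\xi)\}^2+o(1).$$
Choose $\varphi=\min(e_h,J)$. The total variation distance between $\mathbb Q_h$ and the measure $\varphi(\zeta)\,d\mathbb Q_0$ then tends to zero, as first $m$ and then $J$ tend to infinity.

Let $\pi$ be a prior on finitely many values $h\ge0$. By Lemma 6, each (II$_h$) puts mass $1-o(1)$ on $\mathcal V_m$, and $\sqrt m\{\alpha_r(v)-\alpha_r\}=h+o_P(1)$. The loss $\ell$ is bounded and uniformly continuous. Up to errors that vanish in the same double limit, the maximal risk of any estimator is therefore at least
$$\mathbb E_{\mathbb Q_0}\ \inf_x\sum_h\pi_h\min\{e_h(\zeta),J\}\,\ell(x-h).$$

Under $\mathbb Q_0$, $\zeta$ is asymptotically $\mathcal N(0,\sigma^2)$. The last display thus tends to the Bayes risk of $\pi$ in the experiment $\mathcal N(h,\sigma^2)$. This risk is unchanged when $\pi$ is translated, so the restriction $h\ge0$ is immaterial. Its supremum over finitely supported priors is the minimax risk of the normal location model, which is $\mathbb E\,\ell(\sigma\xi)$ (van der Vaart, 1998, Chapter 8). ∎

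## References

Bai, Z. and Ding, X. (2012). Estimation of spiked eigenvalues in spiked models. *Random Matrices Theory Appl.* 1.

Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.* 106.

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97.

Bandeira, A. S., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.

Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169.

Christensen, K., Kinnebrock, S. and Podolskij, M. (2010). Pre-averaging estimators of the ex-post covariance matrix in noisy diffusion models with non-synchronous data. *J. Econometrics* 159.

Dharmawansa, P., Johnstone, I. M. and Onatski, A. (2014). Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. Preprint.

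Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.* 45.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.

Koike, Y. (2023). Spectral norm bounds for high-dimensional realized covariance matrices and application to weak factor models. arXiv:2310.06073.

Landa, B. and Kluger, Y. (2023). The Dyson equalizer: adaptive noise stabilization for low-rank signal detection and recovery. arXiv:2306.11263.

Mei, T., Wang, C. and Yao, J. (2021). On singular values of data matrices with general independent columns. arXiv:2108.06677.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Opper, M. and Winther, O. (2001). Tractable approximations for probabilistic models: the adaptive Thouless–Anderson–Palmer mean field approach. *Phys. Rev. Lett.* 86.

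Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *Adv. Neural Inf. Process. Syst.* 27.

Shen, K., Yao, J. and Li, W. K. (2017). On a spiked model for large volatility matrix estimation from noisy high-frequency data. arXiv:1702.03417.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wainwright, M. J. and Jordan, M. I. (2006). Log-determinant relaxation for approximate inference in discrete Markov random fields. *IEEE Trans. Signal Process.* 54.

Xia, N. and Zheng, X. (2018). On the inference about the spectral distribution of high-dimensional covariance matrix based on high-frequency noisy observations. *Ann. Statist.* 46.

Zheng, X. and Li, Y. (2011). On the estimation of integrated covariance matrices of high dimensional diffusion processes. *Ann. Statist.* 39.
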